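# How Accurately Can Votes of Weighted Classifiers Estimate Multiclass Probabilities?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The indirect scheme of Wu, Zhang and Liu (2010) estimates $K$ class probabilities by training $N$ weighted classifiers, counting their votes, and equating the vote proportions with volumes in the simplex of weights. These equations carry an error even when every classifier is exact. With two classes the error is of order $1/N$. In this paper, we ask how small it can be made with many classes, when the weights may be chosen freely. For $K\le N\le e^K$, we show that the optimal worst-case 1-norm error is, up to a constant factor,
$$\sqrt{K/N}\;\exp\Big\{-\Theta\Big(\frac{\log N}{\log(eK/\log N)}\Big)\Big\}.$$
In particular, no design of polynomial size improves on random weights by more than a constant factor. As $K$ grows, the binary exponent returns only when $N$ is superexponential in $K$. The lower bound rests on a dimension-free $L_1$ inequality for multilinear polynomials with positive mixed derivatives. It also determines the size of approximately min-wise independent families under total variation error.

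**Key Words and Phrases:** discrepancy, Gumbel-max identity, min-wise independence, multicategory classification, probability estimation, weighted classification.

## 1 Introduction

Class probabilities can be estimated by methods that only output labels. Let $(\boldsymbol X,Y)$ be a random pair with $Y\in[K]=\{1,\dots,K\}$, and write $p_k(\boldsymbol x)=P(Y=k\mid \boldsymbol X=\boldsymbol x)$. A consistent classifier trained with class weights $\boldsymbol\pi$ targets $\arg\max_k\pi_kp_k(\boldsymbol x)$, so its dependence on $\boldsymbol\pi$ reveals $\boldsymbol p(\boldsymbol x)$. Langford and Zadrozny (2005) and Wang, Shen and Liu (2008) used this for two classes.

Wu, Zhang and Liu (2010) extended the idea to $K\ge3$. The scheme they recommend records the proportion of a grid of weights that votes for each class. It then finds the probability vector whose Bayes regions in the weight simplex have those relative volumes. Their grid grows exponentially with $K$, and Wang, Zhang and Wu (2019) and Zeng and Zhang (2022) avoided it by returning to binary subproblems.

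In this paper, we keep the vote counting and ask what the best possible weights achieve. The scheme replaces a volume by an average over $N$ points, so one might expect carefully placed weights to do much better than random ones. We show that the gain is bounded when $N$ is polynomial in $K$, and we determine the order of its logarithm up to $N=e^K$.

The closest earlier work concerns rankings. When $\boldsymbol p$ is uniform on a set of classes, each weight votes for the member of the set that it ranks first. Accurate votes therefore require the rankings to be approximately min-wise independent, a notion due to Broder et al. (2000). Their lower bounds, and those of Alon, Itoh and Nagatani (2007), assume a small relative error for every class. That is a stronger requirement than a small 1-norm error. For the 1-norm, Chierichetti, Kumar and Tomkins (2021) showed that $O(K/\varepsilon^2)$ rankings approximate any distribution of rankings on all subsets. We show that this is optimal jointly in $K$ and $\varepsilon$, even for the uniform distribution, whenever $1/\varepsilon$ is polynomial in $K$. For that distribution we also find the improvement available when $\varepsilon$ is smaller.

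For anchored boxes in dimension $d$, the analogous upper bound $\sqrt{d/N}$ is due to Heinrich et al. (2001), and Hinrichs (2004) obtained a lower bound of order $d/N$ from covering numbers. Our lower bound uses a different argument, which exploits the sum over classes. To our knowledge, both bounds of Theorem 1 are new, apart from the basic random sampling rate.

Section 2 describes vote counting and defines its error. Section 3 gives the main results and the ideas behind the lower bound. Section 4 constructs the weights, and Section 5 concludes. The proofs are in the appendix. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Weighted Classification and Vote Counting

We start with two classes, where the answer is immediate, and then formulate the multiclass problem.

### 2.1 Binary Vote Counting

The Bayes rule with weights $(1-t,t)$ selects class 1 when $p_1>t$. If $t$ runs through $N$ equally spaced values, the proportion of votes for class 1 is within $1/N$ of $p_1$. Random values of $t$ give an error of order $N^{-1/2}$. Thus a good design squares the error.

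### 2.2 Multiclass Vote Counting

Let $A_K$ be the probability simplex. For $\boldsymbol\pi\in(0,\infty)^K$ and $\boldsymbol p\in A_K$, let $\beta(\boldsymbol\pi,\boldsymbol p)$ be the smallest $k$ that maximizes $\pi_kp_k$. The scale of $\boldsymbol\pi$ is irrelevant. A *design* is a list $\Pi=(\boldsymbol\pi^1,\dots,\boldsymbol\pi^N)$ of positive weights, with vote proportions
$$v_k(\boldsymbol p)=N^{-1}\#\{i:\beta(\boldsymbol\pi^i,\boldsymbol p)=k\}.$$
Let $\boldsymbol W$ have independent coordinates with a common continuous distribution function $G$ on $(0,\infty)$. We call $G$ the *reference*, and put
$$h_k(\boldsymbol p)=P\{\beta(\boldsymbol W,\boldsymbol p)=k\}.$$
The map $\boldsymbol h$ is continuous, because ties for the maximum have probability zero. The indirect scheme estimates $\boldsymbol p$ by solving
$$\boldsymbol h(\hat{\boldsymbol p})=\hat{\boldsymbol v},\tag{1}$$
where $\hat{\boldsymbol v}$ holds the vote proportions of the fitted classifiers at $\boldsymbol x$. If a fraction $\eta$ of them disagree with their Bayes rules there, then $\|\hat{\boldsymbol v}-\boldsymbol v(\boldsymbol p)\|_1\le2\eta$. We study the remaining error, which more data cannot remove.

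**Definition 1:** The *vote error* of a design and the *optimal vote error* are
$$D(\Pi)=\sup_{\boldsymbol p\in A_K}\|\boldsymbol v(\boldsymbol p)-\boldsymbol h(\boldsymbol p)\|_1,\qquad D(K,N)=\inf_{\Pi}D(\Pi).$$

Two references are of particular interest.

(a) *Uniform reference.* If $W_k$ is exponential, the normalized weights are uniform on $A_K$. Then $\boldsymbol h$ is the volume function of Wu et al. (2010), and (1) is their system (9).

(b) *Reciprocal reference.* If $1/W_k$ is exponential, then $\boldsymbol h(\boldsymbol p)=\boldsymbol p$ by the Gumbel-max identity (Yellott, 1977). The vote proportions are themselves the estimates, and $D(\Pi)$ is their worst-case error.

For $K=2$ both references give the same $\boldsymbol h$. For any reference,
$$D(K,N)\ge D(K',N)\ge 1/N,\qquad 2\le K'\le K.\tag{2}$$
The first inequality follows by restricting $\boldsymbol p$ to a face. For the second, $h_1$ takes every value in $[0,1]$ along an edge, while $v_1$ is a multiple of $1/N$.

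**Remark 1.** For $K\ge3$, the positive points of a regular grid have vote error at least $\frac14N^{-1/(K-1)}$. Write them as $(m_1+1,\dots,m_K+1)$, with $m_k\ge0$ and $\sum m_k=m$, so that $N\ge(1+m/K)^{K-1}$. Conditioning on $m_1+m_2$ and using Jensen's inequality shows that a fraction at least $1/(1+2m/K)$ has $m_1-m_2\in\{0,1\}$. At least half of these have $m_1=m_2$, as one sees by moving a unit from class 1 to class 3. All those votes change together when $\boldsymbol p$ crosses $(\frac12,\frac12,0,\dots,0)$ along the edge, whereas $\boldsymbol h$ is continuous.

With the uniform reference, solving (1) causes a further loss that no design can prevent.

**Proposition 1.** *Use the uniform reference. Let $K\ge4$, and let $s$ be a positive integer with $\binom{\lfloor K/4\rfloor+s}{s}>N$. There is a $\boldsymbol p$ such that every solution of (1) based on $N$ votes satisfies $\|\hat{\boldsymbol p}-\boldsymbol p\|_1\ge1/(5s)$.*

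A fixed small accuracy $\varepsilon$ thus costs at least $K^{c/\varepsilon}$ classifiers for large $K$. The reciprocal reference avoids this loss.

## 3 Optimal Accuracy

### 3.1 Designs of at Most Exponential Size

The following theorem is our main result.

**Theorem 1.** *Let $2\le K\le N\le e^K$, and put $\rho=\log N/\log(eK/\log N)$. For every reference $G$,*
$$e^{-C\rho}\sqrt{K/N}\;\le\; D(K,N)\;\le\; Ce^{-c\rho}\sqrt{K/N}.$$
*The lower bound holds even if $\boldsymbol p$ is restricted to uniform distributions on subsets, provided that $\log N\le cK$.*

If $N=K^a$ with $a$ fixed, then $\rho\to a$. This gives the number of classifiers needed for any polynomial accuracy.

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ with the following property. For each $a>0$ there is $c_a>0$ such that, whenever $K^{-a}\le\varepsilon\le\varepsilon_0$,*
$$c_aK/\varepsilon^2\le\min\{N:D(K,N)\le\varepsilon\}\le CK/\varepsilon^2.$$
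*The same bounds hold for the least number of rankings of $[K]$ under which the first element of every nonempty subset is within $\varepsilon$ of uniform in 1-norm.*

### 3.2 Lower Bound for Arbitrary Designs

The lower bound has the following explicit form.

**Proposition 2.** *Let $N\ge K$ and $1\le r<K$, and suppose that $K\binom{K-1}{r}\ge2\cdot4^{r+1}N$. For every design there is a $\boldsymbol p$, uniform on a subset, such that*
$$\|\boldsymbol v(\boldsymbol p)-\boldsymbol h(\boldsymbol p)\|_1\ge\tfrac18\,30^{-r}\sqrt{K/N}.$$

To see the idea, consider the $r$ classes that a weight ranks first, together with the class $k$ that follows them. There are many more such configurations than weights, so each one that occurs is overrepresented. This makes a mixed derivative of the error for class $k$ positive.

Parseval's identity would turn this observation into an $L_2$ bound for each class. That is not enough, since different classes might have their large errors on different rare subsets. We need an $L_1$ bound, which can be summed over classes. Below, multilinear means of degree at most one in each variable, and $\partial_T=\prod_{j\in T}\partial/\partial x_j$.

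**Lemma 1.** *Let $f$ be a multilinear polynomial on $\mathbb R^n$, of any degree, and let $\mathcal T$ be a family of $r$-subsets of $[n]$. Suppose that $\partial_Tf\ge a_T\ge0$ on $[-\frac12,\frac12]^n$ for each $T\in\mathcal T$. Then, for $\sigma$ uniform on $\{-1,1\}^n$,*
$$E|f(\sigma)|\ge10^{-r}\Big(\sum_{T\in\mathcal T}a_T^2\Big)^{1/2}.$$

The proof tests $f$ against a polynomial divided by the norm of all its derivatives, evaluated at an independent point. Cutoffs built from derivative norms have been used for polynomial threshold functions; see Kane (2011) and Kelley and Meka (2022).

### 3.3 Designs of Superexponential Size

For larger $N$, classical methods complete the picture.

**Theorem 2.** *Let $K\ge3$.*

*(a) If $N\ge e^K$, then $D(K,N)\le N^{-1}(C\log N/K)^{2K}$.*

*(b) Suppose that $\log W_1$ has a density bounded away from zero on some interval. Then there is $c_G>0$ such that $D(K,N)\ge c_G^K\,N^{-1}(\log N/K)^{(K-2)/2}$ for all $N\ge2$.*

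Part (a) combines the halving method of Beck (1981) with a recurrence of Monier (1980), and part (b) uses the method of Roth (1954). For fixed $K$, better powers of $\log N$ are known for boxes (Nikolov, 2017). We need the dependence on $K$ to locate the transition. Both references of Section 2.2 satisfy the density condition.

**Corollary 2.** *Fix a reference satisfying the density condition, and let $K,N\to\infty$ with $\log K=o(\log N)$. Then*

*(a) $D(K,N)=N^{-1/2+o(1)}$ if and only if $(\log N)/K\to0$;*

*(b) $D(K,N)=N^{-1+o(1)}$ if and only if $(\log N)/K\to\infty$.*

## 4 Construction of the Weights

### 4.1 Block Designs

Write $W_j=G^{-1}(U_j)$, with $\boldsymbol U$ uniform on $[0,1]^K$, and let $\mathcal F$ be the class of functions
$$f(\boldsymbol U)=I\{\beta(\boldsymbol W,\boldsymbol p)\in S\},\qquad \boldsymbol p\in A_K,\ S\subseteq[K].$$
The vote error is twice the largest integration error over $\mathcal F$.

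We identify each coordinate with its sequence of binary digits, and write $\oplus$ for digitwise addition modulo 2. A Walsh function $\chi$ is $-1$ raised to a sum of finitely many digits. These functions form an orthonormal basis, and we write $\hat f(\chi)$ for the coefficients. The next lemma shows that one small set of them serves all of $\mathcal F$.

**Lemma 2.** *For each integer $1\le L\le K$ there is a set $\Lambda$ of at most $(9K/L)^{6L}$ Walsh functions, including the constant, such that*
$$\sum_{\chi\notin\Lambda}\hat f(\chi)^2\le4(8/9)^L\qquad\text{for all }f\in\mathcal F.$$

This is related to the theorem of Indyk (2001) that $O(\log(1/\varepsilon))$-wise independence gives approximate min-wise independence. Here we need an $L_2$ statement that holds for all $\boldsymbol p$ and also accounts for the precision of each coordinate.

The design consists of randomly shifted digital nets (Dick and Pillichshammer, 2010) that integrate $\Lambda$ exactly.

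**Block Scheme:**

1. Choose $M=2^m$ with $2|\Lambda|\le M<4|\Lambda|$.
2. Draw independent uniform points $Z_1,\dots,Z_m$, conditioned on the event that no nonconstant $\chi\in\Lambda$ equals 1 at all of them.
3. Draw an independent uniform point $Z_0$. Form the block of $M$ points $Z_0\oplus\bigoplus_{t\in R}Z_t$, for $R\subseteq[m]$.
4. Take $\lfloor N/M\rfloor$ independent blocks and apply $G^{-1}$ to every coordinate. Add arbitrary weights to reach size $N$.

**Proposition 3.** *If $1\le L\le K$ and $N\ge(9K/L)^{50L}$, the Block Scheme satisfies*
$$E\,D(\Pi)\le C\sqrt L\,(8/9)^{L/2}\sqrt{K/N}.$$

### 4.2 Recalibrating the Votes

The square root in Theorem 1 comes from comparing the votes with the reference. The counts themselves are more informative.

**Proposition 4.** *For every $N\ge K$ there is a design such that, for all $\boldsymbol p,\boldsymbol q\in A_K$,*
$$\|\boldsymbol p-\boldsymbol q\|_1\le2\|\boldsymbol v(\boldsymbol p)-\boldsymbol v(\boldsymbol q)\|_1+C\frac KN\log\frac{2N}K.$$

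With this design, one can replace (1) by minimization of $\|\boldsymbol v(\boldsymbol q)-\hat{\boldsymbol v}\|_1$ over $\boldsymbol q$. The resulting error is at most $8\eta+C(K/N)\log(2N/K)$, with $\eta$ as in Section 2.2.

## 5 Conclusion

We have determined the optimal error of the vote equations for all $K\le N\le e^K$, up to the constants in Theorem 1. For a fixed small accuracy $\varepsilon$ and large $K$, three versions of the indirect scheme have quite different costs.

| Use of the votes | Classifiers needed |
|---|---|
| Invert the uniform volume function | at least $K^{c/\varepsilon}$ |
| Report the vote proportions | $\Theta(K/\varepsilon^2)$ |
| Invert the design's own vote map | $O\{(K/\varepsilon)\log(1/\varepsilon)\}$ |

These are worst-case results for exact classifiers, and the constants have not been tuned for practical use. We have not found the sharp constant multiplying $\rho$, or the exact exponent when $\log N$ is proportional to $K$.

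## Appendix

**Proof of Proposition 1.** Put $n=\lfloor K/4\rfloor$. Let $\boldsymbol p$ have $2n$ coordinates equal to $a$, another $2n$ equal to $a/(4s)$, and the rest zero. Then $na\ge2/5$.

Suppose that $\|\boldsymbol q-\boldsymbol p\|_1<1/(5s)$, which is at most $na/(2s)$. At least $n$ coordinates of $\boldsymbol q$ in the first group are at least $a/2$. Some coordinate $k$ in the second group satisfies $0<q_k<a/(2s)$. With independent standard exponentials $W_0,\dots,W_n$,
$$0<h_k(\boldsymbol q)\le P\Big(W_0\ge s\max_{1\le j\le n}W_j\Big)=\prod_{j=1}^n\frac{j}{j+s}<\frac1N.$$
So $h_k(\boldsymbol q)$ is not a multiple of $1/N$, and $\boldsymbol q$ does not solve (1). □

**Proof of Lemma 1.** Assign the indices independently and uniformly to $r$ groups. A given $r$-set meets every group with probability $r!/r^r\ge e^{-r}$. For some assignment, the sets that meet every group therefore carry at least a fraction $e^{-r}$ of $\sum a_T^2$. Discard the other sets, and rescale $f$ and the $a_T$ so that $\sum a_T^2=1$. Since $32e<100$, it suffices to prove $E|f(\sigma)|\ge2^{-5r/2}$.

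Define
$$g(x)=\sum_Ta_T\prod_{j\in T}x_j,\qquad Q(x)=\sum_{R\subseteq[n]}\{\partial_Rg(x)\}^2.$$
Then $Q\ge1$, and orthogonality gives $EQ(\sigma)=2^r$. Let $\zeta$ have independent coordinates with mean zero and variance at most one. We claim that, for every $z$,
$$E\,g(z+\zeta)^2\le Q(z),\qquad E\,\frac1{Q(z+\zeta)}\le\frac{4^r}{Q(z)}.\tag{3}$$
The first inequality follows from Taylor expansion and orthogonality.

For the second, fix the variables outside one group $J$, and call the remaining variables $u$. If $R\cap J=\emptyset$, then $\partial_Rg$ is a linear form in $u$ with coefficients $\partial_{R\cup\{j\}}g$, $j\in J$. Derivatives involving two indices of $J$ vanish. Hence $Q=\|Bu\|^2+\|B\|_F^2$ for a nonzero matrix $B$ that does not depend on $u$. Moreover,
$$\frac{\|Bu\|^2+\|B\|_F^2}{\|B(u+\zeta_J)\|^2+\|B\|_F^2}\le2+\frac{2\|B\zeta_J\|^2}{\|B\|_F^2},$$
and the right side has mean at most 4. Applying this to one group at a time proves (3).

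Now let $\sigma,\sigma'$ be independent uniform sign vectors, put $z=(\sigma+\sigma')/2$, and consider
$$\Theta=E\big[Q(\sigma)^{-1/2}g(\sigma')f(z)\big].$$
Given $z$, we have $\sigma=z+\zeta$ and $\sigma'=z-\zeta$, where $\zeta$ has independent symmetric coordinates bounded by one. Conditional Cauchy–Schwarz and (3) give $\Theta\le2^rE|f(z)|$. Multilinearity gives $f(z)=E[f(\sigma)\mid z]$, so
$$\Theta\le2^rE|f(\sigma)|.$$

On the other hand, expanding $f$ about $\sigma/2$ gives
$$E[g(\sigma')f(z)\mid\sigma]=2^{-r}\sum_Ta_T\,\partial_Tf(\sigma/2)\ge2^{-r}.$$
By Jensen's inequality, $\Theta\ge2^{-r}E[Q(\sigma)^{-1/2}]\ge2^{-3r/2}$. The two bounds on $\Theta$ prove the lemma. □

**Proof of Proposition 2.** Rank the classes by decreasing $\pi^i_k$, breaking ties by index. Let $T_{ik}$ be the set of classes that precede $k$. If $\boldsymbol p$ is uniform on a set $S$ containing $k$, then $h_k(\boldsymbol p)=1/|S|$, and weight $i$ votes for $k$ exactly when $T_{ik}\cap S=\emptyset$.

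For $x=(x_j)_{j\ne k}$, define $f_k=V_k-H_k$, where
$$V_k(x)=\frac1N\sum_{i=1}^N\prod_{j\in T_{ik}}\frac{1+x_j}2,\qquad H_k(x)=\int_0^1\prod_{j\ne k}\Big(1-t\,\frac{1-x_j}2\Big)dt.$$
At a sign vector $x$, these equal $v_k$ and $h_k$ for $S=\{k\}\cup\{j:x_j=-1\}$. Put $e_k=E|f_k(\sigma)|$. The 1-norm error, averaged over all subsets $S$ and counted as zero for the empty set, equals $\frac12\sum_ke_k$.

For $|T|=r$, let $n_k(T)=\#\{i:T_{ik}=T\}$, and put $N_k=\sum_{|T|=r}n_k(T)$. Each ranking has exactly one class in position $r+1$, so $\sum_kN_k=N$.

On $[-\frac12,\frac12]^{K-1}$, all derivatives of every term of $V_k$ are nonnegative. Hence $\partial_TV_k\ge2^{-r}n_k(T)/N$ there. On the same cube, the beta integral and the hypothesis give
$$\partial_TH_k\le2^{-r}\int_0^1t^r(1-t/4)^{K-1-r}dt\le\frac{2^{-r}4^{r+1}}{K\binom{K-1}r}\le\frac{2^{-r}}{2N}.$$
Thus $\partial_Tf_k\ge2^{-r-1}n_k(T)/N$ whenever $n_k(T)\ge1$. Since $n_k(T)^2\ge n_k(T)$, Lemma 1 yields
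$$e_k\ge\frac{\sqrt{N_k}}{2\cdot20^rN}.$$
If $N_k\le2^{r+2}N/K$, this implies
$$e_k\ge\frac{30^{-r}}4\,\frac{N_k}N\sqrt{\frac KN}.\tag{4}$$
If instead $N_k>2^{r+2}N/K$, then
$$e_k\ge f_k(0)\ge2^{-r}N_k/N-2/K\ge2^{-r-1}N_k/N,$$
and (4) again holds because $K\le N$. Summing (4) over $k$ completes the proof. □

**Proof of Lemma 2.** Choose a power of two $b$ with $10K/L\le b<20K/L$. Let $l_j(\chi)$ be the least $l\ge0$ such that $\chi$ depends on $U_j$ only through its first $l$ digits in base $b$. Let $\Lambda=\{\chi:\sum_jl_j(\chi)\le3L\}$. Then
$$|\Lambda|\le\binom{K+3L}{3L}b^{3L}\le(9K/L)^{6L}.$$
Fix $f\in\mathcal F$. We omit the classes with $p_j=0$, on whose coordinates $f$ does not depend. For a vector $\boldsymbol i$ of nonnegative integers, put
$$\omega(\boldsymbol i)=\sum_{\chi:\ l_j(\chi)\ge i_j\text{ for all }j}\hat f(\chi)^2.$$

*Step 1: iterated differences.* Suppose that $T=\{j:i_j\ge1\}$ is nonempty. For $j\in T$, obtain $U_j'$ from $U_j$ by resampling its base-$b$ digits from position $i_j$ onward. For $R\subseteq T$, let $\boldsymbol U^R$ use $U_j'$ on $R$ and $U_j$ elsewhere. Put $\Delta=\sum_{R\subseteq T}(-1)^{|R|}f(\boldsymbol U^R)$. Expanding in Walsh functions gives $E\Delta^2=2^{|T|}\omega(\boldsymbol i)$. Since $|\Delta|\le2^{|T|-1}$,
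$$\omega(\boldsymbol i)\le2^{|T|-2}P(\Delta\ne0).$$

Call $p_jG^{-1}(U_j)$ the score of class $j$, and let $F_j$ be its continuous distribution function. Each $j\in T$ has a second score, computed from $U_j'$. Let $s_{j,i}(\tau)$ be the probability that its two scores lie on opposite sides of $\tau$ when $i_j=i$. The variables $U_j$ and $U_j'$ are conditionally independent and uniform in a common interval of length $b^{1-i}$. Therefore
$$s_{j,1}(\tau)\le2\{1-F_j(\tau)\},\qquad s_{j,i}(\tau)\le\tfrac12b^{1-i}.\tag{5}$$

If $\Delta\ne0$, every $j\in T$ wins for some $\boldsymbol U^R$, since otherwise the terms cancel in pairs. Choose the class $k\in T$ whose larger score is smallest, and call that score $\tau$. Since $k$ wins for some $R$, almost surely every other class in $T$ has scores on both sides of $\tau$, and every class outside $T$ scores below $\tau$. For fixed $k$, the law of its larger score is dominated by $2\,dF_k$. Independence across classes now gives
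$$\omega(\boldsymbol i)\le\sum_{k\in T}\int\prod_{j\in T\setminus\{k\}}2s_{j,i_j}\prod_{j\notin T}F_j\;dF_k.\tag{6}$$

*Step 2: an exponential moment.* Put $\lambda=9/8$, $a_0=1$, and $a_i=\lambda^{i-1}/8$ for $i\ge1$. Then $\sum_{i=0}^la_i=\lambda^l$. By (5) and $b\ge10$,
$$F_j+\sum_{i\ge1}2a_is_{j,i}\le\frac{1+F_j}2+\frac1{2b}\le\Big(1+\frac1b\Big)\frac{1+F_j}2.$$
Using (6), we obtain
$$
\begin{aligned}
\sum_\chi\hat f(\chi)^2\lambda^{\sum_j\min\{l_j(\chi),L\}}
&=\sum_{\boldsymbol i:\ \max_j i_j\le L}\omega(\boldsymbol i)\prod_ja_{i_j}\\
&\le1+\lambda^Le^{K/b}\sum_k\int\prod_{j\ne k}\frac{1+F_j}2\,dF_k .
\end{aligned}
$$
The last sum equals $2\int d\prod_j\{(1+F_j)/2\}\le2$. Also $e^{K/b}\le e^{L/10}\le\lambda^L$. The whole expression is therefore at most $3\lambda^{2L}$. Consequently, the functions $\chi\notin\Lambda$ with all $l_j(\chi)\le L$ carry squared mass at most $3\lambda^{-L}$.

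*Step 3: high digits.* As a function of a single coordinate, $f$ has at most one jump. The identity in Step 1, with $T=\{j\}$ and $i_j=L+1$, shows that the functions with $l_j(\chi)>L$ carry squared mass at most $b^{-L}$. Summing over $j$ gives at most $Kb^{-L}\le L10^{-L}\le\lambda^{-L}$. Adding this to the bound of Step 2 proves the lemma. □

**Sampling bounds.** Fix $\boldsymbol p,\boldsymbol q$, and put $\phi_l=q_l/(p_l+q_l)$, with $0/0=0$. Then
$$\beta(\boldsymbol\pi,\boldsymbol p)=j\ne k=\beta(\boldsymbol\pi,\boldsymbol q)\quad\Longrightarrow\quad\phi_k>\phi_j.\tag{7}$$
Indeed, $\pi_jp_j\ge\pi_kp_k$ and $\pi_kq_k\ge\pi_jq_j$. Both left sides are positive, and the tie rule makes one inequality strict. Thus $p_jq_k>p_kq_j$, which is (7).

If any vote changes between $\boldsymbol p$ and $\boldsymbol q$, then $\sum_k\phi_kv_k$ strictly increases. So the counts determine all the individual votes. This is a known property of tropical hyperplane arrangements (Dochtermann, Joswig and Sanyal, 2012). It follows that $\mathcal F$ has at most
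$$2^K\binom{n+K-1}{K-1}\le\{2e(1+n/K)\}^K$$
restrictions to $n$ points, and that its VC dimension is below $6K$.

Let $\mu$ be the uniform measure, and let $\mu_n$ be the empirical measure of $n\ge K$ independent uniform points. We use three standard consequences of this count; see Haussler (1995) and Boucheron, Bousquet and Lugosi (2005, Sections 3 and 5).

(V1) $E\sup_{f\in\mathcal F}|\mu_nf-\mu f|\le C\sqrt{K/n}$.

(V2) For $0<\delta\le1$, the class $\mathcal F$ contains an $L_2(\mu)$ $\delta$-net of log-cardinality at most $CK\log(2/\delta)$.

(V3) With suprema over $g=|f-f'|$, where $f,f'\in\mathcal F$, both $E\sup_g(\mu_ng-2\mu g)$ and $E\sup_g(\mu g-2\mu_ng)$ are at most $C(K/n)\log(2n/K)$.

**Proof of Proposition 3.** The hypothesis gives $M\le4N^{0.12}$. Both $K$ and $(9/8)^L$ are at most $(9K/L)^L\le N^{0.02}$. The number of blocks satisfies $n\ge N^{0.88}/8\ge K$ and $nM\ge N/2$. The leftover weights change the vote error by at most $2M/N$.

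A nonconstant $\chi$ equals 1 at $m$ independent uniform points with probability $1/M$. The event in Step 2 of the scheme therefore has probability at least $1/2$. After conditioning, the probability that $\chi$ equals 1 at all of $Z_1,\dots,Z_m$ is zero for nonconstant $\chi\in\Lambda$, and at most $2/M$ for $\chi\notin\Lambda$.

The block average of $\chi$ is $\chi(Z_0)$ on this last event, and zero otherwise. By orthogonality in $Z_0$, the block average $\bar g$ of a bounded function $g$ satisfies
$$E\bar g=\mu g,\qquad\operatorname{Var}(\bar g)\le\frac2M\sum_{\chi\notin\Lambda}\hat g(\chi)^2.$$

Let $R(g)$ be the average of $\bar g-\mu g$ over the $n$ blocks. Let $\mathcal G$ be a finite family with $|g|\le1$ and $\sum_{\chi\notin\Lambda}\hat g(\chi)^2\le s^2$ for all $g\in\mathcal G$. Bernstein's inequality and a union bound give
$$E\max_{g\in\mathcal G}|R(g)|\le C\Big\{s\sqrt{\frac{\log(2|\mathcal G|)}N}+\frac{\log(2|\mathcal G|)}n\Big\}.\tag{8}$$

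Put $\delta_t=2^{-t}(8/9)^{L/2}$ for $0\le t\le J=\lceil\log_2N\rceil$. Take the $\delta_t$-nets of (V2), whose log-cardinalities are at most $CK(L+t)$. Let $f_t$ be the point nearest to $f$ in the $t$th net, and write
$$f=f_0+\sum_{t=1}^J(f_t-f_{t-1})+(f-f_J).$$
Lemma 2 allows $s=2\delta_0$ in (8) for the functions $f_0$. Parseval's identity allows $s=3\delta_t$ for the $t$th increments. Together these terms contribute at most
$$C\sum_{t=0}^J\delta_t\sqrt{\frac{K(L+t)}N}+\frac{CK\log^2N}n\le C\delta_0\sqrt{\frac{KL}N}+CN^{-0.8}.$$

For the last term, $\mu|f-f_J|\le N^{-2}$. The points in a fixed position of the $n$ blocks are independent and uniform. Applying (V3) to each position and averaging gives
$$E\sup_f|R(f-f_J)|\le3N^{-2}+CK(\log N)/n\le CN^{-0.8}.$$
Finally, $\delta_0\sqrt{KL/N}\ge N^{-0.51}$, so this quantity absorbs all the remainders. □

**Proof of Theorem 1.** Put $\kappa=eK/\log N\ge e$. Then $N=\kappa^\rho$, $K/\rho=\kappa\log\kappa/e$, and $1/3\le\rho\le K$.

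For the lower bound, suppose first that $\log\kappa\ge80$. Put $r=\lceil\rho\rceil$ and $s=r+1\le7\rho$. Then $K/(4s)\ge\kappa$, and hence
$$K\binom{K-1}r=s\binom Ks\ge2(K/s)^s\ge2\cdot4^sN.$$
Proposition 2 gives the bound at a uniform distribution on a subset. If $\log\kappa<80$, then (2) gives $D(K,N)\ge1/N\ge e^{-80\rho}$, which suffices.

For the upper bound, put $L=\lfloor\rho/1000\rfloor$. If $L=0$, use independent weights and (V1). Otherwise $9K/L\le7000\kappa^2$, so
$$50L\log(9K/L)\le0.05\,(2+\log7000)\,\rho\log\kappa\le\log N.$$
Proposition 3 applies, and $\sqrt L(8/9)^{L/2}\le Ce^{-c\rho}$. □

**Proof of Corollary 1.** The upper bounds follow from (V1). Every ranking is induced by a weight vector, so it suffices to prove the lower bound for $\boldsymbol p$ uniform on subsets.

We may assume that $K$ is large in terms of $a$, since otherwise $K/\varepsilon^2$ is bounded. A design with $N<K$ can be repeated to have size in $[K,2K]$. By Proposition 2 with $r=1$, its error exceeds an absolute constant $\varepsilon_0$. If $K\le N\le K/\varepsilon^2\le K^{2a+1}$, then $\rho$ is bounded in terms of $a$. Theorem 1 then shows that error at most $\varepsilon$ requires $N\ge c_aK/\varepsilon^2$. □

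**Proof of Theorem 2.** Put $d=K-1$.

(a) For each $k$, the region $\{\beta(\cdot,\boldsymbol p)=k\}$ is empty or a lower orthant in the coordinates $(\pi_j/\pi_k)_{j\ne k}$. Its inequalities may be strict, weak or vacuous.

Any list of at most $2^m$ points in $\mathbb R^d$ has a family of subsets with the following two properties, where $t=\binom{m+d}d$. Each point belongs to at most $t$ members. The points in any lower orthant form a disjoint union of at most $t$ members.

This is clear if $m=0$ or $d=0$. Otherwise, split the list at the median of the last coordinate. Use the $d$-dimensional families of both halves and the $(d-1)$-dimensional family of the lower half. The last constraint of an orthant either excludes the whole upper half or admits the whole lower half. Pascal's identity completes the induction.

Combine these families for the $K$ coordinate systems, and add the whole list. The theorem of Beck and Fiala (1981) states that a set system in which each point lies in at most $u$ sets has a two-coloring with imbalance less than $2u$ on every set. Here $u\le Kt+1$. For a list of size $2n$, recoloring $O(Kt)$ points makes the color classes equal in size. Keeping one of them changes every $v_k(\boldsymbol p)$ by at most $CKt^2/n$.

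Start with $2^JN$ weights, where $N\le2^J<2N$, whose vote error is at most $C\sqrt K/N$ by (V1). Halving $J$ times gives $D(K,N)\le CK^2t^2/N$, with $m\le2\log_2N+2$. For $N\ge e^K$ we have $t\le(C\log N/K)^K$, which proves (a).

(b) Choose $a,\gamma>0$ such that the density of $\log W_1$ is at least $\gamma/a$ on an interval of length $2a$. The vector $\boldsymbol\xi=(a^{-1}\log(W_j/W_K))_{j<K}$ then has density at least $\gamma^K$ on $[0,1]^d$. In the variables $z_j=a^{-1}\log(p_K/p_j)$, the function $h_K$ is the distribution function of $\boldsymbol\xi$. The function $v_K$ is its empirical counterpart for the transformed design.

Choose $m$ with $2N\le2^m<4N$. There are $\binom{m+d-1}{d-1}$ shapes of dyadic boxes of volume $2^{-m}$ in $[0,1]^d$. For each shape, at least $2^{m-1}$ boxes have no design point in their interior.

Let $\psi$ be the tensor Haar function of such a box, with factors $-1$ on lower halves and $+1$ on upper halves. The integral $\int I\{\boldsymbol\xi<\boldsymbol z\}\psi(\boldsymbol z)\,d\boldsymbol z$ is a product of nonnegative tent functions of the $\xi_j$, and it vanishes outside the open box. Therefore
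$$\int v_K\psi=0,\qquad\int h_K\psi\ge\gamma^K4^{-d}2^{-2m}.$$
The functions $\psi$ are orthogonal, with squared norm $2^{-m}$. Bessel's inequality gives
$$D(\Pi)^2\ge\tfrac12\binom{m+d-1}{d-1}\gamma^{2K}16^{-d}2^{-2m}.$$
The binomial coefficient is at least $(\log N/K)^{K-2}$, and (b) follows. □

**Proof of Corollary 2.** If $(\log N)/K\to0$, then $\rho=o(\log N)$ and Theorem 1 gives the exponent $-1/2$. If $(\log N)/K\to\infty$, then Theorem 2(a) and (2) give the exponent $-1$.

It remains to consider a subsequence on which $(\log N)/K\to\alpha\in(0,\infty)$. Take $\theta>0$ small in terms of $\alpha$ and $G$. Apply Proposition 3 with $L=\lfloor\theta K\rfloor$. Apply Theorem 2(b) to $\lfloor\theta K\rfloor$ classes, and use (2). Together these give, for some $\delta>0$ and all large $K$,
$$N^{-1+\delta}\le D(K,N)\le N^{-1/2-\delta}.$$
This proves both converses. □

**Proof of Proposition 4.** Draw the weights independently from the reciprocal reference, and fix a realization that satisfies the second bound in (V3). Given $\boldsymbol p$ and $\boldsymbol q$, let $S=\{k:q_k>p_k\}$. By (7),
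$$g=I\{\beta(\cdot,\boldsymbol q)\in S\}-I\{\beta(\cdot,\boldsymbol p)\in S\}\ge0.$$
We have $\mu g=\frac12\|\boldsymbol p-\boldsymbol q\|_1$ and $\mu_Ng\le\frac12\|\boldsymbol v(\boldsymbol p)-\boldsymbol v(\boldsymbol q)\|_1$. Substituting these into (V3) proves the result. □
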